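\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Efficient Estimation of the Factor Space\\ of an Ergodic Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an approximate factor model for functional time series, the conditional mean of each curve given its past lies in an unknown finite-dimensional space. We derive the information bound for this space and construct one estimator that attains it for every stationary ergodic process with a finite $L^2\log L$ moment. The number of factors is unknown. No mixing, Markov, linearity or smoothness condition is placed on the factors or on the conditional covariance of the errors. The estimator yields asymptotically exact confidence sets whenever the bound is nonzero. We prove that the moment condition cannot be weakened to a finite variance. We also show that the bound can vanish in a nondegenerate model: under functional ARCH errors, the loading is estimated faster than the parametric rate.
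\end{abstract}

\noindent{\it Keywords:} Curve data, factor model, martingale difference, semiparametric efficiency, ergodicity

\noindent{\it JEL Classification:} C14, C32, C38

\section{Introduction}

Factor models describe a large collection of time series through a few common components. One tradition selects these components by their variance (Chamberlain and Rothschild, 1983). Another selects them by their predictability and treats the remainder as noise (Engle and Kozicki, 1993; Lam and Yao, 2012). The second view suits curve data, where a direction of small variance may carry much of the dynamics.

Bathia et al.\ (2010) estimated the predictable subspace of a functional time series from a cumulative autocovariance operator. Otto and Salish (2022) turned this into an approximate factor model whose error is a martingale difference. They obtained root-$T$ rates and a consistent information criterion when the factor scores follow a vector autoregression. They left open the distribution theory needed for inference on the loadings, and the treatment of long memory and nonparametric factor dynamics. For vector series, Lee and Shao (2018) allowed nonlinear predictability from finitely many lags, and Qiao et al.\ (2025) improved the autocovariance estimator by reweighting it. These papers do not determine how accurately the factor space can be estimated.

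We answer this question for all stationary ergodic processes. Theorem \ref{th:lower} gives a lower bound that applies to every estimator. Theorem \ref{th:main}, our main result, shows that a single estimator attains it. The factors may have long memory, may be predictable only nonlinearly, and may depend on the infinite past. The conditional covariance operator of the error may vary in any stationary manner and need not be invertible. Theorem \ref{th:moment} shows that the only further assumption, a logarithmic margin beyond a finite variance, cannot be dropped. Proposition \ref{pr:arch} exhibits a functional ARCH model in which the bound is zero. There the root-$T$ rate of the autocovariance estimator is not optimal.

The bound is an operator version of the bounds of Hansen (1985) and Chamberlain (1987) for conditional moment restrictions. The difficulty lies in attaining it. The efficient estimators known to us assume independent or Markov data (Newey, 1990; Wefelmeyer, 1996; Carrasco et al., 2007; Bennett and Kallus, 2023), or compete only with instruments that are linear in the past (Kuersteiner, 2002). Such methods enlarge a set of instruments at a speed matched to the convergence rate of sample moments. The ergodic theorem has no rate (Krengel, 1978), and even a marginal density cannot be estimated consistently over all ergodic processes (Adams and Nobel, 1998). As far as we know, Theorem \ref{th:main} is new already for a scalar autoregression.

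Our estimator is the regularized generalized method of moments (GMM) of Carrasco and Florens (2000), with instruments of the type used by Bierens (1984). Its weights depend only on earlier observations, a device familiar from Luedtke and van der Laan (2016) and Hadad et al.\ (2021). The new ingredient is a rule that raises the regularization as the sample moments drift away from their pilot values. We never show that the estimated weights approach the optimal ones in norm. We show that their realized variance cannot exceed the bound, and that this forces efficiency.

Section \ref{sec:model} introduces the model and the bound. Section \ref{sec:est} constructs the estimator. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

Throughout, $H$ is a separable real Hilbert space, such as $L^2([a,b])$. We write $|\cdot|$ for the norm of an element of a Hilbert space, and $a\otimes b$ for the operator $h\mapsto\langle b,h\rangle a$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_1$. Convergence in distribution is denoted by $\Rightarrow$.

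\section{The Model and Its Information Bound}\label{sec:model}

We observe $Y_1,\ldots,Y_T$ from an integrable $H$-valued process $(Y_t)_{t\in\mathbb Z}$. Let $\cF_t=\sigma(Y_s:s\le t)$ and $E_t=E[\,\cdot\mid\cF_t]$. For a closed subspace $H_F$, let $K=\dim H_F$, let $P$ be the projection onto $H_F$, and put $Q=I-P$.

\begin{assumption}\label{as:factor}
For all $t$, $E_{t-1}Y_t$ lies almost surely in the affine space $\cM=\mu+H_F$. The errors $\eps_t=Q(Y_t-\mu)$ satisfy $\sup_tE|\eps_t|^2<\infty$.
\end{assumption}

For finite $K$, this says that $Y_t$ is the sum of an intercept, $K$ factors multiplied by their loadings, and a martingale difference. It is the basic restriction of Otto and Salish (2022, Assumption 1(a)), and $\eps_t$ is their orthogonalized error. Their further assumptions are replaced by the following one.

\begin{assumption}\label{as:erg}
The process is strictly stationary and ergodic with $E|Y_t|^2<\infty$. We take $\mu=EY_t$, and $H_F$ is the smallest closed subspace for which Assumption \ref{as:factor} holds.
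\end{assumption}

For the rest of this section let $K<\infty$, and let $\Psi:\R^K\to H$ be an isometry onto $H_F$. Define
\[
x_t=(1,\Psi^*(Y_t-\mu)),\qquad \bar x_t=E_{t-1}x_t,\qquad \Omega_t=E_{t-1}[\eps_t\otimes\eps_t].
\]
Thus $x_t$ collects a constant and the factor scores. The matrix $E[\bar x_t\bar x_t']$ is nonsingular because $H_F$ is minimal.

Let $\cH$ be the space of operators $B=(B_0,B_1):\R\oplus\R^K\to H$, with the Hilbert--Schmidt inner product. Every $K$-dimensional affine space $\cM'$ near $\cM$ has the form
\[
\cM(B)=\{\mu+\Psi f+B(1,f):f\in\R^K\}
\]
for a unique $B\in\cH$ with $B=QB$. We denote this $B$ by $\sB(\cM')$, and put $\sB(\cM')=0$ if there is none. The projection $P'$ onto the direction space of $\cM(B)$ satisfies
\begin{equation}\label{eq:proj}
\|P'-P\|_{\mathcal S}^2=2|B_1|^2+O(|B_1|^3).
\end{equation}
Hence $\sB(\widehat\cM)$ is the error of an estimator $\widehat\cM$, and its second block is the error in the loadings.

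The information in direction $B$ is
\[
\cI(B)=E\,|\Omega_t^{-1/2}B\bar x_t|^2\in[0,\infty],\qquad
|\Omega^{-1/2}h|^2:=\sup_{a\in H}\{2\langle a,h\rangle-\langle a,\Omega a\rangle\}.
\]
The supremum is finite exactly when $h$ lies in the range of $\Omega^{1/2}$, the Cameron--Martin space of $\Omega$. The next result inverts the form $\cI$.

\begin{proposition}\label{pr:phi}
Under Assumptions \ref{as:factor}--\ref{as:erg}, there is a stationary ergodic martingale difference sequence $\phi_t=Q\phi_t$ in $\cH$, with $E|\phi_t|^2<\infty$, whose covariance operator $\cV$ satisfies, for all $L\in\cH$,
\begin{align}
\langle L,\cV L\rangle&=\sup_{B\in\cH}\{2\langle L,B\rangle-\cI(B)\},\label{eq:V}\\
E_{t-1}[\eps_t\langle L,\phi_t\rangle]&=(\cV L)\bar x_t.\label{eq:score}
\end{align}
\end{proposition}

Let $G=(G_0,G_1)$ be a centered Gaussian element of $\cH$ with covariance $\cV$. No estimator can improve on $G$.

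\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:factor}--\ref{as:erg} hold with $E|Y_t|^q<\infty$ for some $q\ge2$, and let $\PP$ be the law of the process. For each $L\in\cH$ there are laws $\PP_{T,L}$ of $(Y_t)_{t\le T}$, contiguous to $\PP$, under which the conditional means of $Y_1,\ldots,Y_T$ lie in $\cM(T^{-1/2}\cV L)$. Their conditional moments of $|Y_t-\mu|^q$ are at most $C_L(1+E_{t-1}|Y_t-\mu|^q)$. For any estimator $\widehat\cM$, put $Z_{T,L}=\sqrt T\,\sB(\widehat\cM)-\cV L$.
\begin{itemize}
\item[(a)] If $Z_{T,L}$ converges in distribution under $\PP_{T,L}$ to a limit that does not depend on $L$, this limit is the law of $G$ plus an independent term.
\item[(b)] For every $\ell:\cH\to[0,\infty)$ with closed, convex, symmetric sublevel sets,
\[
\sup_{\mathcal L\subset\cH\text{ finite}}\ \liminf_{T\to\infty}\ \max_{L\in\mathcal L}E_{T,L}\,\ell(Z_{T,L})\ \ge\ E\,\ell(G).
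\]
\end{itemize}
\end{theorem}

The alternatives $\PP_{T,L}$ satisfy the factor restriction exactly for $1\le t\le T$. They keep the law of the presample fixed and need not be stationary.

\section{Estimation}\label{sec:est}

Section \ref{sec:K} gives a simple estimator of $K$ and $H_F$. Section \ref{sec:eff} uses it as a pilot for the efficient estimator, and Section \ref{sec:prac} discusses inference.

\subsection{Estimation of the number of factors}\label{sec:K}

Fix an orthonormal basis of $H$. List the cosines and sines of all finite rational linear combinations of the coordinates of $Y_{t-1},Y_{t-2},\ldots$ as $g_{1,t},g_{2,t},\ldots$. Repetitions are allowed, and we arrange that $g_{i,t}$ involves at most $i$ lags. Uniqueness of Fourier transforms and martingale convergence give, for every integrable $X$,
\begin{equation}\label{eq:total}
E[Xg_{i,t}]=0\text{ for all }i\quad\Longleftrightarrow\quad E_{t-1}X=0.
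\end{equation}
The instrument $z_t=(2^{-i}g_{i,t}1\{i<t\})_{i\ge1}\in\ell^2$ is observable and satisfies $|z_t|\le1$. Put
\[
\widetilde C_T=\frac1T\sum_{t=1}^T(Y_t-\bar Y_T)\otimes z_t .
\]
Then $\widetilde C_T\widetilde C_T^*$ is a nonlinear counterpart of the cumulative autocovariance operator. Let $\widetilde K_T$ be the number of singular values of $\widetilde C_T$ above $T^{-1/2}\log T$. Let $\widetilde\Psi_T$ collect the corresponding left singular vectors.

\begin{theorem}\label{th:K}
\begin{itemize}
\item[(a)] Under Assumption \ref{as:factor} alone, almost surely $\widetilde K_T\le K$ for all large $T$, and $\|Q\widetilde\Psi_T\|\to0$.
\item[(b)] Under Assumptions \ref{as:factor}--\ref{as:erg}, $\widetilde K_T\to K$ almost surely, also when $K=\infty$. If $K<\infty$, then $\|\widetilde\Psi_T\widetilde\Psi_T^*-P\|=O_P(T^{-1/2})$.
\end{itemize}
\end{theorem}

By part (a), trends, unit roots or breaks in the factors do not produce spurious factors. Part (b) holds although $\widetilde C_T$ may converge arbitrarily slowly, because its component orthogonal to $H_F$ consists of martingale averages.

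\subsection{Efficient estimation of the factor space}\label{sec:eff}

Let $n=\lfloor T/\log T\rfloor$. From the first $n$ observations compute $\widetilde\mu=\bar Y_n$, $\widetilde\Psi=\widetilde\Psi_n$ and $\widetilde Q=I-\widetilde\Psi\widetilde\Psi^*$. Define
\[
\widetilde x_t=(1,\widetilde\Psi^*(Y_t-\widetilde\mu)),\qquad
\widetilde y_t=\widetilde Q(Y_t-\widetilde\mu).
\]
In these coordinates, $\cM$ is the graph of an operator $\Theta$ with $E_{t-1}[\widetilde y_t-\Theta\widetilde x_t]=0$ for $t>n$.

Let $\cU$ be the space of Hilbert--Schmidt operators from $\ell^2$ to $H$. The moments $w_t\in\cU$, the Jacobians $\cG_t:\cH\to\cU$ and their pilot averages are
\[
w_t=\widetilde y_t\otimes z_t,\qquad \cG_tB=(B\widetilde x_t)\otimes z_t,\qquad
\widetilde S=\frac1n\sum_{t\le n}w_t\otimes w_t,\qquad \widetilde\cG=\frac1n\sum_{t\le n}\cG_t .
\]
Here $\cH$ is formed with $\widetilde K_n$ in place of $K$. For $\alpha>0$, the regularized GMM weights are
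\begin{equation}\label{eq:A}
\widetilde A_\alpha=\big(\widetilde\cG^*(\widetilde S+\alpha I)^{-1}\widetilde\cG\big)^{-1}\widetilde\cG^*(\widetilde S+\alpha I)^{-1}.
\end{equation}

A fixed $\alpha$ is in general inefficient. A small $\alpha$ amplifies errors in $\widetilde S$ and $\widetilde\cG$, whose size is unknown. We therefore monitor the drift
\[
\Delta_t=\frac1T\max_{n\le s\le t}\bigg\{\Big\|\sum_{r=n+1}^s(\cG_r-\widetilde\cG)\Big\|+\Big\|\sum_{r=n+1}^s(w_r\otimes w_r-\widetilde S)\Big\|_1\bigg\}.
\]
For $n<t\le T$, let $\alpha_t$ be the smallest integer power of $2$ such that
\begin{equation}\label{eq:rule}
\alpha_t\ge\max\{\Delta_{t-1}^{1/2},\,1/\log T\},
\end{equation}
and put $W_t=\widetilde A_{\alpha_t}$. The estimator is
\begin{equation}\label{eq:est}
\widehat\Theta=\Big(\sum_{t>n}W_t\cG_t\Big)^{-1}\sum_{t>n}W_tw_t,\qquad
\widehat\cM=\{\widetilde\mu+\widetilde\Psi f+\widehat\Theta(1,f):f\in\R^{\widetilde K_n}\}.
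\end{equation}
If one of the inverses does not exist, set $\widehat\Theta=0$. Let $\widehat P$ be the projection onto the direction space of $\widehat\cM$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:factor}--\ref{as:erg} hold with $K<\infty$ and $E[|Y_t|^2\log(1+|Y_t|)]<\infty$. Then $\dim\widehat\cM=K$ with probability tending to one, and the following statements hold.
\begin{itemize}
\item[(a)] $\sqrt T\,\sB(\widehat\cM)=T^{-1/2}\sum_{t=1}^T\phi_t+o_P(1)\Rightarrow G$. In particular, $T\|\widehat P-P\|_{\mathcal S}^2\Rightarrow2|G_1|^2$.
\item[(b)] Under each sequence $\PP_{T,L}$, $\sqrt T\,\sB(\widehat\cM)-\cV L\Rightarrow G$.
\item[(c)] Let $\widehat G=T^{-1/2}\sum_{t>n}\nu_tW_tw_t$ with independent standard normal $\nu_t$. Let $\widehat c$ be the $(1-\beta)$-quantile of $2|\widehat G_1|^2$ given the data, where $0<\beta<1$. If $E|G_1|^2>0$, then $\PP(T\|\widehat P-P\|_{\mathcal S}^2\le\widehat c\,)\to1-\beta$.
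\end{itemize}
\end{theorem}

The estimator therefore attains the bound in Theorem \ref{th:lower}(a), and the bound in (b) for bounded continuous losses.

The mechanism is as follows. Since $\alpha_t$ is nondecreasing, each value $\alpha$ is used on a single interval of time. On this interval the drift is of order $\alpha^2$, while $\|\widetilde A_\alpha\|^2$ is of order $1/\alpha$. The resulting error is of order $\alpha$, which is summable over powers of $2$. Consequently the realized Jacobian tends to the identity, and the realized variance is asymptotically at most $\tr\cV$. By \eqref{eq:score}, any predictable weights with this Jacobian have realized covariance $\tr\cV$ with $\phi_t$. These facts leave no room for a component orthogonal to $\phi_t$.

The pilot estimator is root-$T$ consistent under a finite variance. Efficiency requires more.

\begin{theorem}\label{th:moment}
Let $\dim H\ge2$. Let $\widehat\cM$ be any estimator such that $\dim\widehat\cM\to1$ in probability and $\sqrt T\,\sB(\widehat\cM)\Rightarrow G$ for every process that satisfies Assumptions \ref{as:factor}--\ref{as:erg} with $K=1$ and has moments of all orders. Assume also that its projection $\widehat P$ is consistent for these processes. Then there is a process satisfying Assumptions \ref{as:factor}--\ref{as:erg} with $K=1$ for which $\sqrt T\|\widehat P-P\|$ is not bounded in probability.
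\end{theorem}

\subsection{Practical guidance}\label{sec:prac}

The procedure has three steps.

\medskip\noindent\textbf{Step 1:} Estimate $K$ and a pilot space from the first $n$ curves.

\noindent\textbf{Step 2:} Pass once through the remaining curves, updating $\Delta_t$ and the weights by \eqref{eq:rule}.

\noindent\textbf{Step 3:} Solve \eqref{eq:est} and simulate $\widehat c$.

\medskip
All computations take place in the span of the observed curves and the first $T$ instruments. A hypothesized loading space with projection $P_0$, such as the Nelson--Siegel space, is rejected when $T\|\widehat P-P_0\|_{\mathcal S}^2>\widehat c$. If the curves take values in a first-order Sobolev space on an interval, choosing that space as $H$ turns the confidence set into uniform bands.

The results concern the space $H_F$ and any normalization of the loadings that is a smooth function of it. They do not cover a rotation within $H_F$ that is defined through autocovariances.

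\section{Examples}\label{sec:ex}

\paragraph{Constant conditional covariance.}
Let $\Omega_t=\Omega$, and let $M$ be the covariance matrix of $\Psi^*E_{t-1}Y_t$. Formula \eqref{eq:V} gives $\cV L=\Omega L\,\mathrm{diag}(1,M^{-1})$. The limit of $T\|\widehat P-P\|_{\mathcal S}^2$ then has mean $2\tr(\Omega)\tr(M^{-1})$.

For comparison, let $K=1$ with loading $\psi$, and assume fourth moments. Let $C_\tau=E[(Y_t-\mu)\otimes(Y_{t-\tau}-\mu)]$ with sample version $\widehat C_\tau$, and suppose $\lambda=\sum_{\tau\le q_0}|C_\tau^*\psi|^2>0$. The autocovariance estimator $\check\psi$ satisfies $\check\lambda Q\check\psi=\sum_{\tau\le q_0}(Q\widehat C_\tau)\widehat C_\tau^*\check\psi$, where $\check\lambda\to\lambda$. With the appropriate sign, and whether or not $\Omega_t$ is constant,
\begin{equation}\label{eq:auto}
\sqrt T\,Q\check\psi=\frac1{\lambda\sqrt T}\sum_t\eps_t\zeta_t+o_P(1),\qquad
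\zeta_t=\sum_{\tau\le q_0}\langle C_\tau^*\psi,Y_{t-\tau}-\mu\rangle .
\end{equation}
For constant $\Omega_t\ne0$, its efficiency is the squared correlation between $\zeta_t$ and $\langle\psi,E_{t-1}Y_t\rangle$.

\paragraph{Functional ARCH errors.}
By \eqref{eq:V}, $\cV=0$ if and only if $\cI(B)=\infty$ for all $B\ne0$. This can occur when the Cameron--Martin space of the error changes over time. The effect is related to the perfect classification of Delaigle and Hall (2012). It arises in a pointwise version of the functional ARCH model of H\"ormann et al.\ (2013).

\begin{proposition}\label{pr:arch}
Let $H=L^2([0,1])$ and
\[
Y_t(r)=F_t+e_t(r),\qquad e_t(r)=\sigma_t(r)X_t(r),\qquad\sigma_t^2(r)=1+a\,e_{t-1}^2(r),
\]
where $0<a\le0.3$ and the $X_t$ are independent Brownian motions. Let $F_t$ be an independent stationary centered Gaussian AR(1) process with coefficient $\rho\neq0$. The stationary solution satisfies the conditions of Theorem \ref{th:main} with $K=1$ and $\cV=0$. Hence $\|\widehat P-P\|=o_P(T^{-1/2})$.
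\end{proposition}

In this model the limit in \eqref{eq:auto} is nondegenerate, so the autocovariance estimator has efficiency zero.

\paragraph{Autoregressions.}
Let $y_t$ be a stationary ergodic scalar autoregression of order $p$, with martingale difference errors and a nonsingular covariance matrix of the lags. For $Y_t=(y_{t-1},\ldots,y_{t-p},y_t)$, the space $\cM$ is the graph of the regression function. Under its moment condition, Theorem \ref{th:main} gives efficient estimates of the coefficients for any form of conditional heteroskedasticity.

\section{Conclusion}\label{sec:conc}

The martingale difference restriction that defines the approximate functional factor model is enough for a complete first-order theory of its factor space. Ergodicity suffices to determine the number of factors, to attain the information bound, and to construct confidence sets when that bound is nonzero.

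The results have limits. They are asymptotic for each fixed process, and we have not studied finite-sample performance. Theorem \ref{th:main} requires stationarity, so it does not cover unit roots or all of the heteroskedastic designs of Otto and Salish (2022). When $\cV=0$, the optimal rate remains to be determined.

\appendix
\section{Technical Appendix}

\subsection{Notations and Cited Results}

Let $z_t^\circ=(2^{-i}g_{i,t})_{i\geq1}$ be the stationary version of $z_t$, so that $|z_t-z_t^\circ|\le2^{1-t}$. Under Assumption \ref{as:erg} with $K<\infty$, define
\[
u_t=\eps_t\otimes z_t^\circ,\quad S=E[u_t\otimes u_t],\quad\Gamma=E[z_t^\circ\otimes x_t],\quad\cG B=E[(Bx_t)\otimes z_t^\circ]=B\Gamma^*.
\]
If $\Gamma v=0$, then $\langle v,\bar x_t\rangle=0$ by \eqref{eq:total}, so $v=0$. Hence $|\cG B|\ge\gamma|B|$ for some $\gamma>0$, and $\cG$ has closed range. Let $A_\alpha$ be given by \eqref{eq:A} with $(S,\cG)$ in place of $(\widetilde S,\widetilde\cG)$.

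We use four standard facts.
\begin{itemize}
\item[(F1)] If $\xi_t$ is stationary, ergodic and integrable in a separable Banach space, then $T^{-1}\max_{s\le T}\|\sum_{t\le s}(\xi_t-E\xi_t)\|\to0$ almost surely. This follows from the ergodic theorem.
\item[(F2)] If $\xi_t$ is a stationary ergodic square-integrable martingale difference in a separable Hilbert space, then $T^{-1/2}\sum_{t\le T}\xi_t$ converges to the centered Gaussian law with the covariance of $\xi_t$. Billingsley (1961) treats the projections. Tightness follows from orthogonality of the increments.
\item[(F3)] If a martingale difference array in a Hilbert space has $\sum_tE_{t-1}|\xi_{T,t}|^2=o_P(1)$, then $\sum_t\xi_{T,t}$ and $\sum_t|\xi_{T,t}|^2$ are $o_P(1)$. To see this, stop just before the first sum exceeds a small constant and take expectations.
\item[(F4)] Let laws $\PP_{T,h}$ be indexed by a linear subspace of a Hilbert space. Suppose that $\log(d\PP_{T,h}/d\PP_{T,0})+|h|^2/2$ converges under $\PP_{T,0}$, in finite-dimensional distributions, to the isonormal process. Let the parameter be $T^{-1/2}\dot\kappa h$, with $\dot\kappa$ a bounded operator into $\cH$ and $\dot\kappa\dot\kappa^*$ of trace class. Then the convolution and minimax statements of Theorem \ref{th:lower}(a)--(b) hold with $G\sim N(0,\dot\kappa\dot\kappa^*)$ (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5).
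\end{itemize}

\subsection{Auxiliary Lemmas}

Lemma \ref{le:A} is deterministic and applies to both $A_\alpha$ and $\widetilde A_\alpha$. Lemmas \ref{le:pilot} and \ref{le:real} assume the conditions of Theorem \ref{th:main}. The proofs are in Section \ref{sec:lemmas}.

\begin{lemma}\label{le:A}
Let $S$ be bounded and positive semi-definite, and let $|\cG B|\ge\gamma|B|$ for all $B$. Then $A_\alpha\cG=I$ and $\|A_\alpha\|^2\le\gamma^{-2}(1+\|S\|/\alpha)$. As $\alpha\downarrow0$, $\langle L,A_\alpha SA_\alpha^*L\rangle$ decreases to $\inf\{\langle a,Sa\rangle:\cG^*a=L\}$.
\end{lemma}

Replacing $\widetilde\Psi$ by another orthonormal basis of its range changes neither $\Delta_t$, $\widehat\cM$ nor $\widehat c$. In the proofs we may therefore choose this basis.

\begin{lemma}\label{le:pilot}
For a suitable $\cF_n$-measurable choice of basis, there are a constant $c$, events $\mathcal E_T\in\cF_n$ with $\PP(\mathcal E_T)\to1$, and $\cF_n$-measurable operators $\Theta,\Lambda,N$ with the following properties.
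\begin{itemize}
\item[(a)] On $\mathcal E_T$, $\widetilde K_n=K$ and $\cM=\{\widetilde\mu+\widetilde\Psi f+\Theta(1,f):f\in\R^K\}$. Moreover,
\[
\widetilde y_t=\Theta\widetilde x_t+\Lambda\eps_t,\quad E_{t-1}\widetilde x_t=N\bar x_t\ \ (t>n),\quad\|\Lambda\|\le c,\quad\|\widetilde A_\alpha\|^2\le c(1+1/\alpha).
\]
\item[(b)] $|\Theta|+\|\Lambda-Q\|=O_P(n^{-1/2})$ and $\|N-I\|+\|\widetilde S-S\|_1+\|\widetilde\cG-\cG\|+\Delta_T=o_P(1)$.
\end{itemize}
\end{lemma}

From now on we argue on $\mathcal E_T$ and set $W_t=0$ elsewhere. Put $\widetilde u_t=(\Lambda\eps_t)\otimes z_t$, so that $w_t=\cG_t\Theta+\widetilde u_t$. For $t>n$, $W_t$ is $\cF_{t-1}$-measurable and $W_t\widetilde u_t$ is a martingale difference. Define
\[
\widehat\cJ=\frac1T\sum_{t>n}W_t\cG_t,\qquad\bar\cJ=\frac1T\sum_{t>n}W_tE_{t-1}\cG_t .
\]

\begin{lemma}\label{le:real}
\begin{itemize}
\item[(a)] $\|\widehat\cJ-I\|+\|\bar\cJ-I\|=o_P(1)$.
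\item[(b)] $T^{-1}\sum_{t>n}|W_t(w_t-\widetilde u_t)|^2=o_P(1)$.
\item[(c)] $T^{-1}\sum_{t>n}E_{t-1}|W_t\widetilde u_t|^2\le\tr\cV+o_P(1)$.
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{pr:phi}}

Fix $L$. The variables $\langle a,u_t\rangle$ with $\cG^*a=L$ form an affine subspace of $L^2$. By Lemma \ref{le:A}, the norm of $\langle L,A_\alpha u_t\rangle$ tends to the infimum over this subspace. These variables therefore converge in $L^2$ to the element of smallest norm in its closure. That element is orthogonal to $\langle a,u_t\rangle$ for all $a\in\ker\cG^*$.

Let $(L_l)$ be an orthonormal basis of $\cH$. For $\alpha\le1$ we have $E\langle L_l,A_\alpha u_t\rangle^2\le E\langle L_l,A_1u_t\rangle^2$, and the right side is summable in $l$. By dominated convergence, $A_\alpha u_t$ converges in mean square to an element $\phi_t$ of $\cH$. The limit is a stationary ergodic martingale difference, and
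\begin{equation}\label{eq:trlim}
\tr(A_\alpha SA_\alpha^*)\downarrow\tr\cV,\qquad\langle L,\cV L\rangle=\inf\{\langle a,Sa\rangle:\cG^*a=L\}.
\end{equation}

Write $\xi_t=\langle L,\phi_t\rangle$. The orthogonality shows that $E[u_t\xi_t]=\cG B$ for some $B$. Applying $A_\alpha$ and letting $\alpha\to0$ gives $B=\cV L$. Thus $E[(\eps_t\xi_t-(\cV L)x_t)g_{i,t}]=0$ for all $i$, and \eqref{eq:total} yields \eqref{eq:score}. Since $P\eps_t=0$ and $E[\bar x_t\bar x_t']$ is nonsingular, \eqref{eq:score} implies $P(\cV L)=0$ for all $L$. Hence $\phi_t=Q\phi_t$.

It remains to prove \eqref{eq:V}. For $B=\cV L$ and $h\in H$, \eqref{eq:score} gives
\[
2\langle h,B\bar x_t\rangle-\langle h,\Omega_th\rangle=E_{t-1}[2\langle h,\eps_t\rangle\xi_t-\langle h,\eps_t\rangle^2]\le E_{t-1}\xi_t^2 .
\]
Taking the supremum over a countable dense set of $h$ shows $\cI(\cV L)\le\langle L,\cV L\rangle$. The supremum in \eqref{eq:V} is therefore at least $\langle L,\cV L\rangle$. Conversely, let $B$ be arbitrary, let $\cG^*a=L$, and put $h_t=az_t^\circ$. Then
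\[
2\langle L,B\rangle-\langle a,Sa\rangle=E[2\langle h_t,B\bar x_t\rangle-\langle h_t,\Omega_th_t\rangle]\le\cI(B).
\]
Minimizing over $a$ and using \eqref{eq:trlim} gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Fix $L$, and put $\xi_t=\langle L,\phi_t\rangle$ and $B=\cV L$. Let $\chi_t=1\{|\xi_t|>\sqrt T/4\}$ and
\[
\eta_t=T^{-1/2}\big\{\xi_t(1-\chi_t)-E_{t-1}[\xi_t(1-\chi_t)]\big\},\qquad|\eta_t|\le\tfrac12 .
\]

\emph{The tilted law.} Let $\mathbb Q_T$ have density $\prod_{t=1}^T(1+\eta_t)$ with respect to $\PP$. We have $\sum_tE(\eta_t-T^{-1/2}\xi_t)^2\le E[\xi_t^2\chi_t]\to0$. It follows that $\sum_t\eta_t=T^{-1/2}\sum_t\xi_t+o_P(1)$, $\sum_t\eta_t^2\to E\xi_t^2$ and $\max_t|\eta_t|\to0$ in probability. Hence
\begin{equation}\label{eq:lan}
\log\frac{d\mathbb Q_T}{d\PP}=\frac1{\sqrt T}\sum_{t=1}^T\langle L,\phi_t\rangle-\frac12\langle L,\cV L\rangle+o_P(1).
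\end{equation}
By (F2), $\mathbb Q_T$ and $\PP$ are mutually contiguous.

\emph{Restoring the factor restriction.} The variable $\eps_t-T^{-1/2}Bx_t$ is an affine function of $Y_t$ that vanishes exactly on $\cM(T^{-1/2}B)$. By \eqref{eq:score}, its conditional mean under $\mathbb Q_T$ is
\[
r_t=-T^{-1/2}E_{t-1}[\xi_t\chi_t\eps_t]-T^{-1/2}B\,E_{t-1}[\eta_tx_t]\in H_F^\perp .
\]
Let $q'=q/(q-1)\in(1,2]$, and define
\[
\kappa_t=1+E_{t-1}|Y_t-\mu|^q,\qquad p_t=E_{t-1}\big[|T^{-1/2}\xi_t|^{q'}\chi_t+|\xi_t/T|^{q'}\big].
\]
H\"older's inequality gives $|r_t|\le C\kappa_t^{1/q}p_t^{1/q'}$. Also
\[
\sum_tEp_t\le4E[\xi_t^2\chi_t]+T^{1-q'}E|\xi_t|^{q'}\to0 .
\]

Fix regular conditional distributions, and let $y^0=\mu+T^{-1/2}B_0$. Call a past regular if $p_t\le1/2$, $\kappa_t<\infty$, and the conditional identities used above hold. Under $\PP_{T,L}$ the presample keeps its law, and $Y_1,\ldots,Y_T$ are generated as follows. Given a regular past, draw $Y_t$ from the tilted kernel with probability $1-p_t$, and otherwise set
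\[
Y_t=y^0-(1-p_t)r_t/p_t .
\]
If $p_t=0$, then $r_t=0$ and this second case does not occur. Given any other past, set $Y_t=y^0$.

The conditional mean of $\eps_t-T^{-1/2}Bx_t$ is now exactly zero. The moment bound holds because $1+\eta_t\le3/2$ and $p_t|r_t/p_t|^q\le C\kappa_t$.

\emph{Conclusion.} As a measure, $\PP_{T,L}$ dominates $\mathbb Q_T$ multiplied by $\prod_t(1-p_t)$ and by the indicator that all pasts are regular. This factor tends to one in $\PP$-probability, and hence in $\mathbb Q_T$-probability. The total variation distance between $\PP_{T,L}$ and $\mathbb Q_T$ therefore tends to zero, and \eqref{eq:lan} holds for $\PP_{T,L}$. Apply (F4) with $h=\langle L,\phi_0\rangle\in L^2$ and $\dot\kappa h=E[\phi_0h]=\cV L$. Then $\dot\kappa\dot\kappa^*=\cV$. \qed

\subsection{Proof of Theorem \ref{th:K}}

We have $Q\widetilde C_T=T^{-1}\sum_t\eps_t\otimes z_t-\bar\eps_T\otimes\bar z_T$. Both $\eps_t\otimes z_t$ and $\eps_t$ are martingale differences with bounded second moments. Hence $\|Q\widetilde C_T\|=O_P(T^{-1/2})$. After division by $\sqrt t\log t$, their sums over $t\ge2$ are $L^2$-bounded martingales. Kronecker's lemma then gives $\|Q\widetilde C_T\|=o(T^{-1/2}\log T)$ almost surely.

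Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widetilde C_T$. Since $P\widetilde C_T$ has rank at most $K$, we have $s_{K+1}\le\|Q\widetilde C_T\|$ for finite $K$. The singular value decomposition gives $\|Q\widetilde\Psi_T\|\le\|Q\widetilde C_T\|/s_{\widetilde K_T}$. This proves (a).

Under Assumption \ref{as:erg}, (F1) shows that $\widetilde C_T\to C=E[(Y_t-\mu)\otimes z_t^\circ]$ almost surely. By \eqref{eq:total} and minimality, $\ker C^*=H_F^\perp$. Thus $s_k$ has a positive limit for every finite $k\le K$, and $\widetilde K_T\to K$. When $\widetilde K_T=K<\infty$, we have $\|\widetilde\Psi_T\widetilde\Psi_T^*-P\|=\|Q\widetilde\Psi_T\|=O_P(T^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection*{Proof of Theorem \ref{th:main}(a)}

Define $\mathcal N:\cH\to\cH$ by $\mathcal NB=\Lambda BN^{-1}$. For $t>n$, equation \eqref{eq:score} and Lemma \ref{le:pilot}(a) give
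\[
E_{t-1}[\widetilde u_t\langle L,\phi_t\rangle]=(\Lambda(\cV L)\bar x_t)\otimes z_t=(E_{t-1}\cG_t)\,\mathcal N\cV L .
\]
Apply $W_t$, take the inner product with $L$, and sum over an orthonormal basis of $\cH$. This yields
\[
\frac1T\sum_{t>n}E_{t-1}\langle W_t\widetilde u_t,\phi_t\rangle=\tr(\bar\cJ\mathcal N\cV).
\]
Since $\cV L=Q\cV L$ and $\cV$ is of trace class, Lemma \ref{le:pilot}(b) implies $\|\mathcal N\cV-\cV\|_1=o_P(1)$. By Lemma \ref{le:real}(a), the right side tends to $\tr\cV$. By (F1), $T^{-1}\sum_{t>n}E_{t-1}|\phi_t|^2\to\tr\cV$ as well. Together with Lemma \ref{le:real}(c),
\begin{equation}\label{eq:pyth}
0\le\frac1T\sum_{t>n}E_{t-1}|W_t\widetilde u_t-\phi_t|^2\le\tr\cV-2\tr\cV+\tr\cV+o_P(1)=o_P(1).
\end{equation}
By (F3), $T^{-1/2}\sum_{t>n}(W_t\widetilde u_t-\phi_t)=o_P(1)$. Also $T^{-1/2}\sum_{t\le n}\phi_t=o_P(1)$, because $n/T\to0$.

Put $D=\widehat\Theta-\Theta$. From $w_t=\cG_t\Theta+\widetilde u_t$ and Lemma \ref{le:real}(a),
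\[
\sqrt T\,D=\widehat\cJ^{-1}\frac1{\sqrt T}\sum_{t>n}W_t\widetilde u_t=\frac1{\sqrt T}\sum_{t=1}^T\phi_t+o_P(1).
\]

It remains to change coordinates. By \eqref{eq:N} below, the point $\mu+\Psi g$ has pilot coordinates $N(1,g)$. Therefore $\widehat\cM=\{\mu+\Psi g+DN(1,g):g\in\R^K\}$. The point indexed by $g$ has true coordinates $N'(1,g)$, where $N'=I+O_P(T^{-1/2})$. With probability tending to one, $\widehat\cM$ thus has dimension $K$ and $\sB(\widehat\cM)=QDN(N')^{-1}$. Part (a) follows from $Q\phi_t=\phi_t$, (F2) and \eqref{eq:proj}.

\subsubsection*{Proof of Theorem \ref{th:main}(b) and (c)}

By part (a) and \eqref{eq:lan}, the pair formed by $\sqrt T\,\sB(\widehat\cM)$ and the log likelihood ratio converges to $(G,\langle L,G\rangle-\langle L,\cV L\rangle/2)$. Le Cam's third lemma gives (b).

By \eqref{eq:pyth}, (F3) and Lemma \ref{le:real}(b), $T^{-1}\sum_{t>n}|W_tw_t-\phi_t|^2=o_P(1)$. With (F1), the conditional covariance of $\widehat G$ tends to $\cV$ in trace norm. Its conditional law therefore tends to that of $G$ in probability. If $E|G_1|^2>0$, the distribution function of $|G_1|^2$ is continuous and strictly increasing on $[0,\infty)$. Hence $\widehat c$ converges to the corresponding quantile, and (c) follows from (a). \qed

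\subsection{Proof of Theorem \ref{th:moment}}

We work in a fixed plane of $H$. Let $s_t=\pm1$ alternate with a uniformly random phase. Let $U_t$ be uniform on $[1,2]$, $Z_t$ standard normal, and $b_{i,t}$ Bernoulli with parameter $p_i$, all independent. For disjoint intervals $I_i\subset[1,2]$, put
\[
Y_t=s_t(U_t,\ \vartheta U_t+e_t),\qquad
e_t=\begin{cases}\sigma_iZ_t+h_iU_t(b_{i,t}/p_i-1)&\text{if }U_{t-1}\in I_i,\\ Z_t&\text{if $U_{t-1}$ lies in no }I_i.\end{cases}
\]
This process is stationary and ergodic, and $E_{t-1}Y_t=\frac32s_t(1,\vartheta)$. Thus $K=1$. Let $\widehat\vartheta$ be the ratio of the second to the first coordinate of a vector spanning the range of $\widehat P$, and put $\widehat\vartheta=2$ if this is undefined.

Let $\PP_j$ use the intervals $I_1,\ldots,I_j$ and the slope $\vartheta_j=h_1+\cdots+h_j$. We choose the constants inductively, starting from $\sigma_0=T_0=1$. All slopes will lie in $[0,1]$.

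\emph{Step $j$.} Choose $I_j$ adjacent to the earlier intervals, with length $\pi_j=8^{-j}/T_{j-1}$. Let $\PP_j'$ be $\PP_{j-1}$, modified so that $e_t=\sigma_jZ_t$ when $U_{t-1}\in I_j$. This law has moments of all orders. Its errors lie on a line. The times with $U_{t-1}\in I_j$ alone give $\cI(B)\ge\pi_j|B|^2/\sigma_j^2$. By \eqref{eq:V}, $\tr\cV\le2\sigma_j^2/\pi_j$.

Near the true space, $|\widehat\vartheta-\vartheta_{j-1}|\le3|\sB(\widehat\cM)|$. By hypothesis, the event $\mathcal A_{j,T}=\{\sqrt T|\widehat\vartheta-\vartheta_{j-1}|>1\}$ therefore satisfies
\[
\limsup_T\PP_j'(\mathcal A_{j,T})\le18\sigma_j^2/\pi_j .
\]
Put $\lambda_j=\exp(4j^2/\sigma_{j-1}^2)$. Choose $\sigma_j\le\sigma_{j-1}$ so that $18\sigma_j^2/\pi_j<4^{-j}/\lambda_j$. Then choose $T_j>T_{j-1}$ so large that $\PP_j'(\mathcal A_{j,T_j})\le4^{-j}/\lambda_j$ and
\[
h_j:=j/\sqrt{T_j}\le2^{-j}\sigma_{j-1}/\sqrt{T_{j-1}},\qquad p_j:=2^{-j}/(\pi_jT_j)\le1 .
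\]

\emph{Comparison of $\PP_j$ with $\PP_j'$.} Let $\PP_j''$ be $\PP_j$ with every $b_{j,t}$ replaced by zero. On $T_j$ observations, these two laws differ in total variation by at most $T_j\pi_jp_j=2^{-j}$.

Conditionally on $(s,U,b)$, the laws $\PP_j''$ and $\PP_j'$ are Gaussian with the same covariance. Their means agree when $U_{t-1}\in I_j$. At other times the means differ by at most $2h_j$, and the standard deviation is at least $\sigma_{j-1}$. The likelihood ratio thus has second moment at most $\lambda_j$. By the Cauchy--Schwarz inequality,
\[
\PP_j(\mathcal A_{j,T_j})\le2^{-j}+\{\lambda_j\PP_j'(\mathcal A_{j,T_j})\}^{1/2}\le2^{1-j}.
\]

\emph{The limit.} Let $\PP_\infty$ use all intervals and $\vartheta_\infty=\sum_jh_j\le1$. It has a finite variance, since
\[
Ee_t^2\le1+4\sum_j\pi_jh_j^2/p_j=1+4\sum_j2^jj^2\pi_j^2<\infty .
\]
On $T_j$ observations, its total variation distance from $\PP_j$ is at most
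\[
T_j\sum_{i>j}\pi_i+\frac{\sqrt{T_j}}{\sigma_j}\sum_{i>j}h_i\le2^{1-j}.
\]
The first term bounds the probability of visiting a later interval, and the second bounds the effect of the Gaussian shift. Hence $\PP_\infty(\mathcal A_{j,T_j})\to0$. Outside this event, $\sqrt{T_j}|\widehat\vartheta-\vartheta_\infty|\ge j-1$. This excludes $\|\widehat P-P\|=O_P(T^{-1/2})$ under $\PP_\infty$. \qed

\subsection{Proof of Proposition \ref{pr:arch}}

Doob's inequality gives $a^2E\sup_rX_t(r)^4\le3(4/3)^4a^2<1$. The series $\sigma_t^2=\sum_{k\ge0}a^k\prod_{i=1}^kX_{t-i}^2$ therefore converges uniformly in $r$, almost surely and in mean square. It defines a stationary ergodic solution with continuous paths and $E|Y_t|^4<\infty$.

Since $F_t=Y_t(0)$, both $F_{t-1}$ and $\sigma_t$ are $\cF_{t-1}$-measurable. Thus $H_F$ consists of the constant functions and $\bar x_t=(1,\rho F_{t-1})$. The range of $\Omega_t^{1/2}$ is $Q(\sigma_t\mathcal D)$, where $\mathcal D$ is the space of absolutely continuous $g$ with $g(0)=0$ and $g'\in L^2$.

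Suppose $\cI(B)<\infty$. Then $B_0+\rho F_{t-1}B_1\in Q(\sigma_t\mathcal D)$ almost surely. Since $F_{t-1}$ is nondegenerate and independent of $\sigma_t$, each $b\in\{B_0,B_1\}$ lies in $Q(\sigma_t\mathcal D)$ almost surely. In particular $b$ is continuous, and the deterministic function $h=b-b(0)$ lies in $\sigma_t\mathcal D$ almost surely.

Assume $h\ne0$, and choose an interval $[r_0,r_1]$ with $r_0>0$ on which $h$ has no zero. On this interval, $(1+a\sigma_{t-1}^2X_{t-1}^2)/h^2$ is almost surely absolutely continuous. Condition on $\sigma_{t-1}$, and apply this statement to three independent Brownian motions $X,X',X''$. Taking differences and then a quotient shows that
\[
\frac{X^2-(X')^2}{X^2-(X'')^2}
\]
is absolutely continuous on a right neighborhood of $r_0$. But this is a smooth function of a three-dimensional Brownian motion, with almost surely nonzero gradient at $r_0$. By It\^o's formula its quadratic variation there is positive, a contradiction.

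Hence $b$ is constant, and $b=Qb$ gives $b=0$. Thus $\cI(B)=\infty$ for all $B\ne0$, and $\cV=0$ by \eqref{eq:V}. \qed

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\subsubsection*{Proof of Lemma \ref{le:A}}

The identity $A_\alpha\cG=I$ is immediate. The vector $a_\alpha=A_\alpha^*L$ satisfies $\cG^*a_\alpha=L$, and $(S+\alpha I)a_\alpha$ lies in the range of $\cG$. It therefore minimizes $\langle a,Sa\rangle+\alpha|a|^2$ subject to $\cG^*a=L$. Comparison with the solution of smallest norm, for which $|a|\le|L|/\gamma$, gives the bound on $\|A_\alpha\|$.

For $\alpha<\alpha'$, adding the two optimality inequalities gives $|a_{\alpha'}|\le|a_\alpha|$. The inequality for $\alpha$ then gives $\langle a_\alpha,Sa_\alpha\rangle\le\langle a_{\alpha'},Sa_{\alpha'}\rangle$. Finally, $\langle a_\alpha,Sa_\alpha\rangle\le\langle a,Sa\rangle+\alpha|a|^2$ for every feasible $a$, which identifies the limit. \qed

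\subsubsection*{Proof of Lemma \ref{le:pilot}}

By Theorem \ref{th:K}, we may assume that $\widetilde K_n=K$ and that $\widetilde\Psi^*\Psi$ is invertible. Choose the basis that makes $\widetilde\Psi^*\Psi$ symmetric and positive definite. Then $\|\widetilde\Psi-\Psi\|=O_P(n^{-1/2})$. Define
\[
\Theta_1=\widetilde Q\Psi(\widetilde\Psi^*\Psi)^{-1},\qquad\Lambda=\widetilde Q-\Theta_1\widetilde\Psi^*,\qquad\Theta_0=\Lambda(\mu-\widetilde\mu).
\]
The kernel of $\Lambda$ is $H_F$. For every $y\in H$,
\[
\widetilde Q(y-\widetilde\mu)-\Theta\big(1,\widetilde\Psi^*(y-\widetilde\mu)\big)=\Lambda(y-\mu).
\]
This gives the representation of $\cM$ and the identity for $\widetilde y_t$. Both $\Theta_1$ and $\Lambda-Q$ are $O_P(n^{-1/2})$. So is $\Theta_0=-\Lambda\bar\eps_n$.

Next put
\begin{equation}\label{eq:N}
N=\begin{pmatrix}1&0\\ \widetilde\Psi^*(\mu-\widetilde\mu)&\widetilde\Psi^*\Psi\end{pmatrix}.
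\end{equation}
Then $\widetilde x_t=Nx_t+(0,\widetilde\Psi^*\eps_t)$, so $E_{t-1}\widetilde x_t=N\bar x_t$ for $t>n$. Since $\widetilde\mu\to\mu$, we have $N\to I$ in probability.

Uniformly in $t$, $|\widetilde x_t-x_t|+|\widetilde y_t-\eps_t|\le o_P(1)(1+|Y_t|)$. Replacing $(\widetilde x_t,\widetilde y_t,z_t)$ by $(x_t,\eps_t,z_t^\circ)$ therefore changes $\widetilde S$, $\widetilde\cG$ and $\Delta_T$ by $o_P(1)$. Apply (F1) to $z_t^\circ\otimes x_t$ in Hilbert--Schmidt norm and to $u_t\otimes u_t$ in trace norm. This proves (b). The bounds in (a) hold on $\cF_n$-measurable events of probability tending to one, by (b) and Lemma \ref{le:A}. \qed

\subsubsection*{Proof of Lemma \ref{le:real}}

The moment condition implies
\begin{equation}\label{eq:tail}
\log T\cdot E\big[|Y_t-\mu|^2\,1\{|Y_t-\mu|^2>\sqrt T\}\big]\to0 .
\end{equation}
A union bound then gives $\max_{t\le T}|Y_t|^2=o_P(T/\log T)$. Consequently,
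\[
\omega_T:=\frac1T\max_{n<t\le T}\big\{\|\cG_t-\widetilde\cG\|+\|w_t\otimes w_t-\widetilde S\|_1\big\}=o_P(1/\log T).
\]
By Lemma \ref{le:pilot}(b), $\alpha_T=o_P(1)$, so we may assume $\alpha_T\le1$ in the pathwise bounds below.

The sequence $\alpha_t$ is nondecreasing. For each value $\alpha$ that it takes, the set $\mathcal T_\alpha=\{t:\alpha_t=\alpha\}$ is an interval. If $t^*$ is its last element, \eqref{eq:rule} gives $\Delta_{t^*-1}\le\alpha^2$. A sum over $\mathcal T_\alpha$ is the difference of two partial sums ending before $t^*$, plus the term at $t^*$. Hence
\begin{equation}\label{eq:block}
\frac1T\Big\|\sum_{t\in\mathcal T_\alpha}(\cG_t-\widetilde\cG)\Big\|+\frac1T\Big\|\sum_{t\in\mathcal T_\alpha}(w_t\otimes w_t-\widetilde S)\Big\|_1\le2\alpha^2+\omega_T .
\end{equation}
The values $\alpha$ are distinct powers of $2$ between $1/\log T$ and $\alpha_T$. Both $\|\widetilde A_\alpha\|$ and $\|\widetilde A_\alpha\|^2$ are at most $C/\alpha$. Summing geometric series gives
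\begin{equation}\label{eq:sum}
R_T:=\sum_\alpha\frac C\alpha(2\alpha^2+\omega_T)\le4C\alpha_T+2C\omega_T\log T=o_P(1).
\end{equation}

\emph{Proof of (a).} Since $\widetilde A_\alpha\widetilde\cG=I$, \eqref{eq:block} and \eqref{eq:sum} give $\|\widehat\cJ-I\|\le n/T+R_T$.

The operator $\cG_t-E_{t-1}\cG_t$ is right multiplication by $(0,\widetilde\Psi^*(Y_t-E_{t-1}Y_t))\otimes z_t$. For $t>n$ these multipliers are martingale differences with bounded second moments in Hilbert--Schmidt norm. By Doob's inequality, their sums over all intervals are uniformly $O_P(\sqrt T)$. Therefore
\[
\|\widehat\cJ-\bar\cJ\|\le O_P(T^{-1/2})\sum_\alpha\|\widetilde A_\alpha\|=O_P(T^{-1/2}\log T).
\]

\emph{Proof of (b).} We have $|w_t-\widetilde u_t|\le|\Theta||\widetilde x_t|$ and $\|W_t\|^2\le C\log T$. The average in (b) is thus $O_P(n^{-1}\log T)$.

\emph{Proof of (c).} For any trace-class $X$, $|\tr(AXA^*)|\le\|A\|^2\|X\|_1$. Fix $\alpha^*\in(0,1)$. On the event $\alpha_T\le\alpha^*$, \eqref{eq:block} and the monotonicity in Lemma \ref{le:A} give
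\[
\frac1T\sum_{t>n}|W_tw_t|^2\le\sum_\alpha\frac{\#\mathcal T_\alpha}T\tr(\widetilde A_\alpha\widetilde S\widetilde A_\alpha^*)+R_T\le\tr(\widetilde A_{\alpha^*}\widetilde S\widetilde A_{\alpha^*}^*)+R_T .
\]
For fixed $\alpha^*$, Lemma \ref{le:pilot}(b) shows that the right side tends to $\tr(A_{\alpha^*}SA_{\alpha^*}^*)$. By \eqref{eq:trlim}, this is arbitrarily close to $\tr\cV$ when $\alpha^*$ is small. Together with (b), the variables $v_t=|W_t\widetilde u_t|^2$ satisfy
\[
\frac1T\sum_{t>n}v_t\le\tr\cV+o_P(1).
\]

It remains to replace $v_t$ by $E_{t-1}v_t$. On all of $\mathcal E_T$ we have $v_t\le C\log T\,|Y_t-\mu|^2$. Split $v_t$ according to whether $|Y_t-\mu|^2\le\sqrt T$. For the first part, the average of the conditionally centered terms has variance $O(T^{-1/2}\log^2T)$. For the second part, it tends to zero in $L^1$ by \eqref{eq:tail}. Hence $T^{-1}\sum_{t>n}(v_t-E_{t-1}v_t)=o_P(1)$. \qed

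\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, T.~M. and Nobel, A.~B. (1998). On density estimation from ergodic processes. \emph{Annals of Probability}, 26:794--804.

Bathia, N., Yao, Q., and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Annals of Statistics}, 38:3352--3386.

Bennett, A. and Kallus, N. (2023). The variational method of moments. \emph{Journal of the Royal Statistical Society B}, 85:810--841.

Bierens, H.~J. (1984). Model specification testing of time series regressions. \emph{Journal of Econometrics}, 26:323--353.

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12:788--792.

Carrasco, M., Chernov, M., Florens, J.-P., and Ghysels, E. (2007). Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{Journal of Econometrics}, 140:529--573.

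Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34:305--334.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51:1281--1304.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{Journal of the Royal Statistical Society B}, 74:267--286.

Engle, R.~F. and Kozicki, S. (1993). Testing for common features. \emph{Journal of Business \& Economic Statistics}, 11:369--380.

Hadad, V., Hirshberg, D.~A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences}, 118(15).

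Hansen, L.~P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. \emph{Journal of Econometrics}, 30:203--238.

H\"ormann, S., Horv\'ath, L., and Reeder, R. (2013). A functional version of the ARCH model. \emph{Econometric Theory}, 29:267--288.

Krengel, U. (1978). On the speed of convergence in the ergodic theorem. \emph{Monatshefte f\"ur Mathematik}, 86:3--6.

Kuersteiner, G.~M. (2002). Efficient IV estimation for autoregressive models with conditional heteroskedasticity. \emph{Econometric Theory}, 18:547--583.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. \emph{Annals of Statistics}, 40:694--726.

Lee, C.~E. and Shao, X. (2018). Martingale difference divergence matrix and its application to dimension reduction for stationary multivariate time series. \emph{Journal of the American Statistical Association}, 113:216--229.

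Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44:713--742.

Newey, W.~K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58:809--837.

Otto, S. and Salish, N. (2022). Approximate factor models for functional time series. arXiv:2201.02532, revised version.

Qiao, X., Wang, Z., Yao, Q., and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. \emph{Annals of Statistics}, 24:405--422.
\par}

\end{document}
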